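# The cost of learning the covariance in robust growth maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who knows the covariance function $c$ of $d$ assets, but not their drift, can secure growth at the rate of a principal eigenvalue. We ask how much of her wealth is lost by an investor who has to learn $c$ from the price path. We assume that $d\ge2$, that prices stay in a smooth bounded domain, and that $c$ ranges over a sufficiently large Hölder ball of order $s$, with uniform ellipticity bounds. The minimax loss of log wealth at time $T$, uniformly over all drifts, is bounded if $d<s+2$ and is of exact order $T^{1-s/(d-2)}$ if $d>s+2$. For $d=s+2$ it lies between multiples of $\log T$ and $\log^2T$. Thus, for $C^{1,\alpha}$ covariances, a fixed fraction of the informed investor's wealth can be guaranteed forever exactly when $d\le3$.

## 1. Introduction

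We study how much a long-term investor has to pay for not knowing the covariance structure of the market. Let the prices $X$ of $d$ assets evolve in a domain $E\subset\mathbb R^d$, with instantaneous covariance $c(X_t)$ and unknown drift. When $c$ is known, Kardaras and Robertson [14] showed that the best growth rate one can guarantee in all stable models is the generalized principal eigenvalue $\lambda^c$ of $L^c=\frac12\operatorname{Tr}(cD^2)$. It is attained by the wealth process
$$V^c_t=e^{\lambda^ct}\eta^c(X_t),$$
where $\eta^c$ is a corresponding positive eigenfunction. When $c$ is only known to lie between two bounds, Bayraktar and Huang [2] identified the best guaranteed rate as $\lambda^*=\inf_c\lambda^c$, the principal eigenvalue of a Pucci operator.

Their strategy is built for the least favorable covariance, whichever one materializes. Yet covariance, unlike drift, is visible: quadratic variation reveals $c$ at every point the price has visited. This information is incomplete, because $\eta^c$ depends on $c$ everywhere, and the drift may keep the price away from parts of $E$ forever. We therefore ask: *what fraction of $V^c_T$ can one strategy guarantee, for all $c$ and all drifts at once?*

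Write this fraction as $e^{-R_T}$. Suppose that $d\ge2$, that $E$ is smooth and bounded, and that $c$ ranges over a sufficiently large Hölder ball of order $s>0$, with uniform ellipticity bounds. Theorem 3.1 shows that, as $T\to\infty$,
$$
\begin{cases}
R_T=O(1),& d<s+2,\\
\log T\lesssim R_T\lesssim\log^2T,& d=s+2,\\
R_T\asymp T^{1-s/(d-2)},& d>s+2.
\end{cases}
$$
The upper bounds are achieved by one strategy for all horizons. By Theorem 3.2, the threshold for bounded loss is unchanged if the bound may depend on $c$. For the exponent $s=1+\alpha$ used in [2], the threshold falls between three and four assets. Unlike [2], we need boundedness of $E$, and ellipticity and regularity up to its boundary. We do not need convexity. We do not determine the exact order when $d=s+2$.

Robust growth has since been studied with a known invariant density [15], with long-only constraints [13], and with stochastic factors [3, 12]. Optimal arbitrage under covariance uncertainty is treated in [9]. These works optimize a worst-case value. Comparison with a better informed investor is the theme of Cover's universal portfolio [5], whose exact minimax loss was found by Ordentlich and Cover [18]. Cuchiero, Schachermayer and Wong [6] and Allan, Cuchiero, Liu and Prömel [1] extended Cover's averaging to nonparametric families in continuous time, and matched suitably normalized growth rates of the best portfolio in hindsight. To our knowledge, the minimax loss relative to $V^c$ has not been considered.

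Our strategy is based on optimism instead of averaging. The investor trades with the principal eigenfunction of an operator fitted to her observations. Where she is unsure of $c$, she adds a fictitious killing rate and an outward drift. These force her eigenvalue to be at least $\lambda^c$, and they do little harm because they are small wherever the price actually is. She pays each time she refines the operator. A refinement on an interior ball of radius $r$ costs about $r^{s+2}$ in log wealth, and there are about $r^{-d}$ such balls. This explains the threshold, and it requires no assumption on how the path explores $E$. The principle of optimism comes from adaptive control and reinforcement learning [4, 17], and its combination with local refinement appears in [16].

For the lower bound, we note that by time $T$ the price has typically missed most balls whose radius is a small multiple of $T^{-1/(d-2)}$, a scale familiar from covering problems [7]. We modify $c$ on those balls after the fact. We then price the best informed wealth in hindsight, in the spirit of [18].

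Section 2 formulates the problem. In Section 3 we estimate the effect of a local change of coefficients on an eigenfunction, construct the strategy, prove the lower bound, and deduce the two theorems. Two technical proofs are placed in the appendices.

### 1.1. Notation

- $B_r(x)$ is the open ball of radius $r$ about $x$, and $\delta(x):=\operatorname{dist}(x,\partial E)$.
- $\mathbb S^d$ is the space of symmetric matrices, with operator norm $\|\cdot\|$. A prime on a vector denotes transposition.
- $[f]_\beta$ is the Hölder seminorm of exponent $\beta$, and $\operatorname{osc}f:=\sup f-\inf f$.
- For $s=k+\alpha$, with an integer $k\ge0$ and $\alpha\in(0,1]$, $\|\cdot\|_s$ is the norm of $C^{k,\alpha}(\mathbb R^d)$.
- $C$ and $\kappa$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the data $E,x_0,\theta,\Theta,s,N$ introduced below.

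## 2. The set-up

Fix $s=k+\alpha$ as above. We work under the following assumption.

**Assumption 2.1.** We have $d\ge2$, and $E\subset\mathbb R^d$ is a bounded domain with $C^\infty$ boundary. The functions $\theta,\Theta\in C(\bar E)$ satisfy $0<\theta<\Theta$ on $\bar E$.

Put $\underline\theta:=\min\theta$ and $\bar\Theta:=\max\Theta$, and fix $x_0\in E$.

**Definition 2.1.** Let $\mathcal C_s$ be the set of $c:\mathbb R^d\to\mathbb S^d$ with $\|c\|_s<\infty$ and $\theta I\le c\le\Theta I$ on $\bar E$. Let $\mathcal C_{s,N}:=\{c\in\mathcal C_s:\|c\|_s\le N\}$. We call $c\in\mathcal C_{s,N}$ *interior* if it is $C^\infty$, $\|c\|_s<N$, and $\theta I<c<\Theta I$ on $\bar E$.

We fix $N$ large enough that an interior element exists.

### 2.1. Models and strategies

As in [2], $X$ is the coordinate process on the space of continuous paths in $E$, sent to a cemetery state at the exit time $\zeta$. Its right-continuous natural filtration is $(\mathcal F_t)$. Let $\zeta_n$ be the exit time from $\{\delta>1/n\}$.

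For $c\in\mathcal C_s$, let $\mathbb Q^c$ be the unique solution, started at $x_0$, of the generalized martingale problem for $L^c$ on $E$ [19, Section 1.13]. The models with covariance $c$ and arbitrary drift form the set
$$\Pi^c:=\{\mathbb P:\ \mathbb P|_{\mathcal F_t}\ll\mathbb Q^c|_{\mathcal F_t}\text{ for all }t,\ \ \mathbb P[\zeta<\infty]=0\}.$$

Let $\mathcal V$ consist of the predictable processes $\pi$ such that, under each $\mathbb Q^c$ with $c\in\mathcal C_s$, the integral $V^\pi_t:=1+\int_0^t\pi_u'\,dX_u$ exists on every $[0,\zeta_n]$ and is positive on $[0,\zeta)$. By Fatou's lemma,
$$\mathbb E^{\mathbb Q^c}\big[V^\pi_T1_{\{\zeta>T\}}\big]\le1.\tag{2.1}$$

**Remark 2.1.** Suppose $c=\tilde c$ on an open set $O\subset E$ containing $x_0$. By uniqueness for the martingale problem on $O$, the pair $(X,V^\pi)$ has the same law under $\mathbb Q^c$ and $\mathbb Q^{\tilde c}$ before $X$ exits $O$.

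The next lemma, proved in Appendix A, describes what the investor observes.

**Lemma 2.1.** There are progressively measurable processes $Y^\gamma$, indexed by multi-indices $|\gamma|\le k$, such that for every $c\in\mathcal C_s$,
$$Y^\gamma_t=\partial^\gamma c(X_t)\quad\text{for all }t<\zeta,\qquad\mathbb Q^c\text{-a.s.}$$

### 2.2. The problem

Let $(\lambda^c,\eta^c)$ be the principal Dirichlet eigenpair of $-L^c$ on $E$, with $\eta^c(x_0)=1$. By Itô's formula, $V^c_t:=e^{\lambda^ct}\eta^c(X_t)$ is a wealth process under $\mathbb Q^c$ on $[0,\zeta)$.

Let $\mathbb P^c\in\Pi^c$ be the Doob transform with density $V^c_T1_{\{\zeta>T\}}$ on $\mathcal F_T$. Under it, $X$ is a diffusion with drift $c\nabla\log\eta^c$. Every $\mathbb P\in\Pi^c$ is absolutely continuous with respect to $\mathbb P^c$ on $\mathcal F_T$.

**Definition 2.2.** The *regret* of $\pi\in\mathcal V$ and the *minimax regret* are
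$$R_T(\pi;c):=\operatorname{ess\,sup}^{\mathbb P^c}\log\frac{V^c_T}{V^\pi_T},\qquad R_T:=\inf_{\pi\in\mathcal V}\ \sup_{c\in\mathcal C_{s,N}}R_T(\pi;c).$$

Thus $R_T(\pi;c)$ is the least $R$ such that $V^\pi_T\ge e^{-R}V^c_T$ almost surely under every $\mathbb P\in\Pi^c$. It is nonnegative by (2.1). Our problem is to find the order of $R_T$.

**Remark 2.2.** The set $\Pi^c$ is stable under conditioning on events in $\mathcal F_T$ of positive probability. Hence $R_T(\pi;c)$ is also the supremum of $\mathbb E^{\mathbb P}[\log(V^c_T/V^\pi_T)]$ over those $\mathbb P\in\Pi^c$ for which the expectation exists.

## 3. The minimax regret

We will express the upper and lower bounds through the functions
$$
\bar\rho(T):=\begin{cases}1,&d<s+2,\\ \log^2(2+T),&d=s+2,\\ (1+T)^{1-s/(d-2)},&d>s+2,\end{cases}
\qquad
\underline\rho(T):=\begin{cases}\log T,&d=s+2,\\ T^{1-s/(d-2)},&d>s+2.\end{cases}
$$
Set $\beta:=\frac12\min\{s,1\}$. Set $\sigma:=2$ if $d\ge3$, and $\sigma:=2-\beta$ if $d=2$.

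### 3.1. Stability of principal eigenfunctions

Let $\mathcal O_M$ be the set of operators
$$\mathcal Lu=\tfrac12\operatorname{Tr}(aD^2u)+b\cdot\nabla u-qu$$
with $a\ge\frac12\underline\theta I$ and $q\ge0$, whose coefficients have $C^{0,\beta}(\bar E)$ norm at most $M$. This set is compact under uniform convergence of the coefficients. In this subsection, constants may also depend on $M$.

We use the following classical facts about $\mathcal L\in\mathcal O_M$. For $1<p<\infty$, the operator $-\mathcal L$ is an isomorphism from $W^{2,p}\cap W^{1,p}_0$ onto $L^p$, and its inverse $G$ preserves positivity [11, Chapter 9]. It has a simple principal eigenvalue $\lambda>0$. The eigenfunction $\eta\in C^{2,\beta}(\bar E)$ is positive in $E$ and has nonzero normal derivative on $\partial E$ [19, Chapter 3]. We normalize it by $\eta(x_0)=1$.

**Lemma 3.1.** The following hold uniformly over $\mathcal L\in\mathcal O_M$.

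(i) $\|Gf\|_{W^{2,p}}\le C_p\|f\|_{L^p}$ for $1<p<\infty$. In particular, $|Gf|\le C\|f\|_\infty\delta$.

(ii) For each $\varepsilon>0$ there is $\kappa_\varepsilon>0$ such that $Gf\ge\kappa_\varepsilon\delta$ whenever $0\le f\le1$ and $\int_Ef\ge\varepsilon$.

(iii) If $u\in C(\bar E)$, $\inf_E u/\delta>0$, and $\mu Gu\le u$ for some $\mu>0$, then $\lambda\ge\mu$.

(iv) $\kappa\le\lambda\le C$, $\|\eta\|_{C^{2,\beta}}\le C$, and $\kappa\delta\le\eta\le C\delta$. Moreover, $\nabla\eta\cdot\nabla\delta\ge\kappa$ on a fixed collar $\{\delta\le\delta_0\}$ in which $\delta$ is smooth.

*Proof.* (i) The norm of the inverse is locally bounded under uniform perturbation of the coefficients, and $\mathcal O_M$ is compact. For the second claim, take $p>d$ to obtain a $C^1$ bound.

(ii) Suppose the claim fails along a sequence $(\mathcal L_n,f_n)$. Passing to a subsequence, we have $\mathcal L_n\to\mathcal L$ and $f_n\to f$ weakly-$*$, where $f\ge0$ and $\int f\ge\varepsilon$. By (i), $G_nf_n\to Gf$ weakly in $W^{2,p}$ and strongly in $C^1(\bar E)$. The strong maximum principle and Hopf's lemma give $\inf Gf/\delta>0$. By $C^1$ convergence, $\inf G_nf_n/\delta$ is then bounded away from zero for large $n$, a contradiction.

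(iii) With $t:=\sup\eta/u$, we have $\eta=\lambda G\eta\le\lambda tGu\le(\lambda/\mu)tu$. Hence $\lambda\ge\mu$.

(iv) By (i) and (ii), $\kappa\delta\le G\delta\le C\delta$. Thus (iii) bounds $\lambda$ below. With $t:=\inf\eta/\delta>0$, the inequality $\eta=\lambda G\eta\ge\lambda t\kappa\delta$ bounds $\lambda$ above.

Temporarily normalize $\max\eta=1$. Part (i) and the Schauder estimate bound $\|\eta\|_{C^{2,\beta}}$. Hence $\int\eta\ge\kappa$, and (ii) gives $\eta\ge\kappa\delta$. In particular, the two normalizations are comparable. The last claim holds on $\partial E$ because $\eta\ge\kappa\delta$, and it extends to a collar by the $C^2$ bound. ∎

The next lemma gives the price of a change of eigenfunction.

**Lemma 3.2.** Let $\mathcal L,\tilde{\mathcal L}\in\mathcal O_M$ have eigenpairs $(\lambda,\eta)$ and $(\tilde\lambda,\tilde\eta)$, and suppose their coefficients differ by at most $\varepsilon$.

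(i) We have $|\tilde\lambda-\lambda|\le C\varepsilon$ and $|\tilde\eta/\eta-1|\le C\varepsilon$.

(ii) If the coefficients also agree outside a ball of radius $5r$, where $r\le1$, then
$$\Big|\frac{\tilde\eta(x)}{\eta(x)}-1\Big|\le\frac{C\varepsilon r^\sigma}{r+\delta(x)},\qquad x\in E.$$

*Proof.* Put $f:=(\tilde{\mathcal L}-\mathcal L)\tilde\eta$ and $g:=Gf$. Then $|f|\le C\varepsilon$ and $\tilde\eta=\tilde\lambda G\tilde\eta+g$.

*Step 1: Reduction to $g$.* We claim that
$$|\tilde\lambda-\lambda|\le C\|g\|_\infty,\qquad|\tilde\eta/\eta-1|\le C\big(\|g\|_\infty+|g|/\delta\big).\tag{3.1}$$
Define $Pv:=\lambda G(\eta v)/\eta$. This operator preserves positivity, and $P1=1$. If $0\le v\le1$, one of $\eta v$ and $\eta(1-v)$ has integral at least $\frac12\int\eta$. Lemma 3.1 then gives $Pv\ge\kappa$ on $E$ or $Pv\le1-\kappa$ on $E$. Therefore, for every bounded $v$,
$$\operatorname{osc}Pv\le(1-\kappa)\operatorname{osc}v.\tag{3.2}$$

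Take $v:=(\tilde\eta-g)/\eta=\tilde\lambda G\tilde\eta/\eta$. By Lemma 3.1, $\kappa\le v\le C$ and
$$\big|v-(\tilde\lambda/\lambda)Pv\big|=\tilde\lambda|Gg|/\eta\le C\|g\|_\infty.$$
Since $\inf v\le Pv\le\sup v$, taking suprema and then infima shows that $|\tilde\lambda/\lambda-1|\le C\|g\|_\infty$. Hence $|v-Pv|\le C\|g\|_\infty$, and (3.2) gives $\operatorname{osc}v\le C\|g\|_\infty$. As $v(x_0)=1-g(x_0)$, we obtain (3.1). Part (i) follows from $|g|\le C\varepsilon\delta$.

*Step 2: Estimating $g$.* In case (ii), we have $\|g\|_{W^{2,p}}\le C_p\varepsilon r^{d/p}$ for all $p\in(1,\infty)$. Extend $g$ to a compactly supported function on $\mathbb R^d$, using one extension operator that is bounded on all these spaces.

Let $m\in\{1,2\}$ with $m<d$, and choose $1<p_1<d/m<p_2<\infty$. Hölder's inequality, applied outside and inside $B_r(x)$, yields
$$\int|x-y|^{m-d}|\Delta g(y)|\,dy\le C\sum_{i=1}^2r^{m-d/p_i}\|\Delta g\|_{L^{p_i}}\le C\varepsilon r^m.$$
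The Newtonian representation of $g$ now gives $\|\nabla g\|_\infty\le C\varepsilon r$ and, if $d\ge3$, $\|g\|_\infty\le C\varepsilon r^2$. If $d=2$, the embedding $W^{2,p}\subset L^\infty$ with $p=2/\sigma>1$ gives $\|g\|_\infty\le C\varepsilon r^\sigma$. In all cases, $|g|\le C\varepsilon\min\{r^\sigma,r\delta\}$ on $E$, and (ii) follows from (3.1). ∎

### 3.2. Optimistic operators

Apply Lemma 3.1(iv) to the operators $L^c$, $c\in\mathcal C_{s,N}$. Take a smooth $\chi:\bar E\to[0,1]$ that equals $1$ near $\partial E$ and is supported in the resulting collar. Then $\eta^c+\chi\nabla\delta\cdot\nabla\eta^c\ge\kappa$ on $\bar E$. We can thus fix $C_0$ so that the operator $\mathcal Du:=C_0(u+\chi\nabla\delta\cdot\nabla u)$ satisfies
$$\mathcal D\eta^c\ge\tfrac d2\|D^2\eta^c\|\quad\text{on }\bar E,\qquad c\in\mathcal C_{s,N}.\tag{3.3}$$
For a pair $A=(a,w)$, consisting of a matrix field $a$ and a function $w\ge0$, set
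$$\mathcal L^A:=L^a-w\mathcal D.$$
We regard $a$ as an estimate of $c$, and $w$ as a bound on its error.

**Lemma 3.3.** Let $c\in\mathcal C_{s,N}$ and $\mathcal L^A\in\mathcal O_M$ for some $M$. If $\|a-c\|\le w$ on $\bar E$, then the principal eigenvalue of $-\mathcal L^A$ is at least $\lambda^c$.

*Proof.* By (3.3),
$$\mathcal L^A\eta^c+\lambda^c\eta^c=\tfrac12\operatorname{Tr}\big((a-c)D^2\eta^c\big)-w\mathcal D\eta^c\le0.$$
Hence $\lambda^cG\eta^c\le\eta^c$ for $G=(-\mathcal L^A)^{-1}$, and Lemma 3.1(iii) applies. ∎

We now build such pairs from observations. Let $c_y$ be the Taylor polynomial of degree $k$ of $c$ at $y$. There is a constant $\Lambda$ such that, for all $c\in\mathcal C_{s,N}$, $y\in E$ and $r\le1$,
$$\|c_y-c\|\le\Lambda r^s\quad\text{and}\quad[c_y-c]_\beta\le\Lambda r^{s-\beta}\qquad\text{on }B_{6r}(y).\tag{3.4}$$
Fix $r_0\le1$ with $\Lambda r_0^s\le\underline\theta/2$, and put $r_j:=2^{-j}r_0$. For each $j\ge0$, fix an ordered maximal $r_j$-separated subset $Z_j$ of $\bar E$.

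A *cell* of level $j$ is a pair $Q=(j,z)$ with $z\in Z_j$. Put $\chi_Q(x):=\chi_0((x-z)/r_j)$, where $\chi_0:\mathbb R^d\to[0,1]$ is smooth, equals $1$ on $B_4(0)$, and is supported in $B_5(0)$. A *mark* for $Q$ is a point $y_Q\in E$ with $|y_Q-z|\le r_j$. A marked cell carries the pair
$$A_Q:=(c_{y_Q},\Lambda r_j^s).$$

A finite set $S$ of cells, each with one mark, is *nested* if every $(j,z)\in S$ with $j\ge1$ has a *parent* $(j-1,\hat z)\in S$, meaning that
$$B_{5r_j}(z)\subset B_{4r_{j-1}}(\hat z).$$
For such a set, define $A_S=(a_S,w_S)$ on $\bar E$ as follows. Start from the constant pair $(\bar\Theta I,\bar\Theta)$. Go through $S$ by increasing level, and in the fixed order within each level, performing the replacements
$$A\ \longmapsto\ (1-\chi_Q)A+\chi_QA_Q.\tag{3.5}$$

**Lemma 3.4.** There is a constant $M$ such that the following hold on $\bar E$, for all $c\in\mathcal C_{s,N}$ and all nested $S$.

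(i) $\|a_S-c\|\le w_S\le\bar\Theta$ and $a_S\ge\frac12\underline\theta I$.

(ii) If $(j,z)\in S$, then $w_S\le\Lambda r_j^s$ on $B_{4r_j}(z)$.

(iii) If $Q=(j,z)\notin S$ and $S\cup\{Q\}$ is nested, then $A_{S\cup\{Q\}}-A_S$ vanishes outside $B_{5r_j}(z)$ and is bounded by $Cr_j^s$.

(iv) $\mathcal L^{A_S}\in\mathcal O_M$.

*Proof.* The inequalities in (i) hold for the initial pair. By (3.4), they hold for $A_Q$ on $B_{5r_j}(z)\cap\bar E$. They are preserved by convex combinations.

After the replacement for $(j,z)$, we have $w=\Lambda r_j^s$ on $B_{4r_j}(z)$. Later replacements average this with values that are no larger. This proves (ii).

The support claim in (iii) follows from (3.5). If $j\ge1$, the parent of $Q$ belongs to both sets. By (i) and (ii), both pairs are then within $Cr_j^s$ of $(c,0)$ on $B_{5r_j}(z)$. For $j=0$, the same conclusion follows from (i).

Part (iv) is proved in Appendix B. ∎

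### 3.3. The learning strategy

Fix $M$ as in Lemma 3.4. Let $\nu:=s/(d-2)$ if $d>s+2$, and $\nu:=2$ otherwise. Put
$$\varepsilon(t):=\tfrac12(1+\lfloor t\rfloor)^{-\nu}.$$
Starting from $\tau_0:=0$ and $S_{-1}:=\varnothing$, the investor does the following at time $\tau_i$. We write $y_i:=X_{\tau_i}$ and $\varepsilon_i:=\varepsilon(\tau_i)$.

1. She chooses the resolution
$$J_i:=\min\{j\ge0:\ r_j^s\le\varepsilon_i\,\delta(y_i)^{-1/2}\}.$$
2. For $j=0,\dots,J_i$ in turn, she takes the first point $z_j\in Z_j$ with $|z_j-y_i|\le r_j$. If $(j,z_j)$ is not yet in her set of cells, she adds it with mark $y_i$. This turns $S_{i-1}$ into $S_i$.
3. She computes the principal eigenfunction $\eta_i$ of $-\mathcal L^{A_{S_i}}$ and sets $u_i:=(1-\varepsilon_i)\log\eta_i$.
4. With $\hat V$ denoting her wealth, she holds $\hat\pi_t:=\hat V_t\nabla u_i(X_t)$ on $(\tau_i,\tau_{i+1}]$, where
$$\tau_{i+1}:=\inf\big\{t>\tau_i:\ |X_t-y_i|\ge r_{J_i}\wedge\tfrac12\delta(y_i)\big\}\wedge(\lfloor\tau_i\rfloor+1).$$

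The factor $1-\varepsilon_i$ will protect her against estimation errors near $\partial E$.

Let us check that this defines an element of $\mathcal V$. In item 2 we have $|z_j-z_{j-1}|\le3r_j$, so $(j-1,z_{j-1})$ is a parent of $(j,z_j)$. The set of cells is therefore nested after each addition. On compact subintervals of $[0,\zeta)$, the radii in item 4 are bounded away from zero, so $\tau_i\uparrow\zeta$.

The Taylor coefficients are read from the variables $Y^\gamma_{\tau_i}$ of Lemma 2.1, and $\eta_i$ depends measurably on them by Lemma 3.2(i). If the resulting operator ever falls outside $\mathcal O_M$, the investor stops trading. This has probability zero when $c\in\mathcal C_{s,N}$.

While she trades, her wealth is a stochastic exponential. By Itô's formula, it satisfies
$$d\log\hat V_t=du_i(X_t)-\tfrac12\operatorname{Tr}\big[Y^0_t\,(D^2u_i+\nabla u_i\nabla u_i')(X_t)\big]\,dt\tag{3.6}$$
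on $[\tau_i,\tau_{i+1}]$. This formula defines $\hat V$ path by path, without reference to $c$. Hence $\hat\pi\in\mathcal V$.

To a marked cell $Q$ of level $j$ we assign the cost
$$\ell(Q):=\frac{r_j^{s+\sigma}}{r_j+\delta(y_Q)}.$$

**Lemma 3.5.** On every path, if $\tau_i\le t<\zeta$, then
$$\int_0^t\varepsilon(u)\,du+\sum_{Q\in S_i}\ell(Q)\le C\bar\rho(t).$$

*Proof.* The bound on the integral follows from the choice of $\nu$. The cells of level $0$ contribute at most $C$.

Let $Q=(j,z)\in S_i$ with $j\ge1$. By item 1 and the monotonicity of $\varepsilon$,
$$\delta(y_Q)>h_j:=\big(\varepsilon(t)/r_{j-1}^s\big)^2.$$
In particular, $r_j+h_j+\delta(z)\le2(r_j+\delta(y_Q))$. A volume comparison shows that at most $C(v+r_j)r_j^{-d}$ points of $Z_j$ satisfy $\delta(z)\le v$. Summing over dyadic ranges of $\delta(z)$, we find that level $j$ contributes at most
$$Cr_j^{s+\sigma-d}\log\Big(2+\frac1{r_j+h_j}\Big).\tag{3.7}$$

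Only levels with $h_j\le\operatorname{diam}E$ can occur. Let $J\ge1$ be the largest such level; if there is none, we are done. Then $r_J^s\ge\kappa\varepsilon(t)$. By maximality of $J$, we also have $h_{J-m}\ge\kappa4^{-sm}$ for $0\le m<J$.

If $d<s+2$, then $s+\sigma-d>0$. The logarithm in (3.7) is at most $C(1+j)$, so the sum over $j$ is bounded.

If $d=s+2$, the same estimate gives $CJ^2\le C\log^2(2+t)$.

If $d>s+2$, the sum is at most
$$Cr_J^{s+2-d}\sum_{m\ge0}(1+m)2^{-m(d-2-s)}\le C\varepsilon(t)^{-(d-2-s)/s}\le C\bar\rho(t).\qquad∎$$

**Proposition 3.1.** For every $c\in\mathcal C_{s,N}$, the following holds $\mathbb Q^c$-a.s. For all integers $n\ge0$ and all $n\le t<\zeta$,
$$\hat V_t/\hat V_n\ge e^{-C\bar\rho(t)}\,e^{\lambda^c(t-n)}\eta^c(X_t).$$

*Proof.* *Step 1: Growth between updates.* For $t\in[\tau_i,\tau_{i+1}]$, the point $X_t$ is within $2r_{J_i}$ of the center of a cell of level $J_i$ in $S_i$. Also $\delta(X_t)\le\frac32\delta(y_i)$. By Lemma 3.4(ii),
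$$w_{S_i}(X_t)\le C\varepsilon_i\,\delta(X_t)^{-1/2}.$$
Lemmas 3.1(iv) and 3.4(i) give $|(L^c-\mathcal L^{A_{S_i}})\eta_i|\le Cw_{S_i}$. Together with Lemma 3.3, this shows that at the point $X_t$,
$$-L^c\eta_i/\eta_i\ge\lambda^c-C\varepsilon_i\delta^{-3/2}.$$
Lemma 3.1(iv) also gives $|\nabla\log\eta_i|^2\ge\kappa\delta^{-2}-C$. The coefficient of $dt$ in (3.6) is therefore
$$
\begin{aligned}
&-(1-\varepsilon_i)\frac{L^c\eta_i}{\eta_i}+\frac{\varepsilon_i(1-\varepsilon_i)}2(\nabla\log\eta_i)'c\,\nabla\log\eta_i\\
&\qquad\ge\lambda^c+\varepsilon_i\big(\kappa\delta^{-2}-C\delta^{-3/2}-C\big)\ge\lambda^c-C\varepsilon_i.
\end{aligned}\tag{3.8}
$$

*Step 2: The cost of an update.* Let $i\ge1$. The cells of $S_i\setminus S_{i-1}$ are added one at a time, and all have mark $y_i$. Apply Lemmas 3.4(iii) and 3.2(ii) to each addition, at the point $y_i$. This gives
$$\log\frac{\eta_i(y_i)}{\eta_{i-1}(y_i)}\le C\sum_{Q\in S_i\setminus S_{i-1}}\ell(Q).$$
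Since $\varepsilon_i\le\varepsilon_{i-1}$ and $\log\eta_{i-1}\le C$, it follows that
$$(u_i-u_{i-1})(y_i)\le C\sum_{Q\in S_i\setminus S_{i-1}}\ell(Q)+C(\varepsilon_{i-1}-\varepsilon_i).\tag{3.9}$$

*Step 3: Summation.* Every integer before $\zeta$ is an update time. Write $n=\tau_m$, and let $\tau_l\le t<\tau_{l+1}$. By (3.6) and (3.8),
$$\log\frac{\hat V_t}{\hat V_n}\ge u_l(X_t)-u_m(X_n)-\sum_{i=m+1}^l(u_i-u_{i-1})(y_i)+\lambda^c(t-n)-C\int_n^t\varepsilon(u)\,du.$$
By Lemma 3.1(iv), $u_m\le C$ and $u_l\ge\log\eta^c-C$. The claim now follows from (3.9) and Lemma 3.5. ∎

### 3.4. Covariance hidden from the path

The lower bound holds in every neighborhood of every interior covariance.

**Proposition 3.2.** Suppose $d\ge s+2$. Let $c_0$ be interior, let $K\subset E$ be compact, and let $\varepsilon>0$. There exist $\kappa,T_0>0$ with the following property. For every $T\ge T_0$ and $\pi\in\mathcal V$, there is an interior $c$ such that
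$$c=c_0\text{ on }K,\qquad\|c-c_0\|_s\le\varepsilon,\qquad R_T(\pi;c)\ge\kappa\underline\rho(T).$$

*Proof.* In this proof, constants may also depend on $c_0,K,\varepsilon$. Write $(\lambda_0,\eta_0)$ for the eigenpair of $-L^{c_0}$. Let $\eta^\dagger$ be the principal eigenfunction of the formal adjoint, normalized by $\int\eta_0\eta^\dagger=1$. Both functions are smooth on $\bar E$ and comparable to $\delta$.

*Step 1: A finite family of covariances.* Let $H:\mathbb R^d\to\mathbb S^d$ be a smooth, compactly supported extension of $D^2\eta_0$. Let $\xi\in\partial E$ be a point farthest from $x_0$. The principal curvatures at $\xi$ are nonzero and $\nabla\eta_0(\xi)\ne0$. Differentiating $\eta_0=0$ twice along $\partial E$ shows that $H(\xi)\ne0$. We can thus choose $U:=E\cap B_\varrho(\xi)$ so that $\operatorname{Tr}(H^2)\ge\kappa$ on $U$ and $\bar U$ is disjoint from $K\cup\{x_0\}$.

Let $\mathfrak B$ be a finite family of balls $B=B_{r_B}(z_B)$ whose doubles $2B$ are disjoint subsets of $U$. Put $\delta_B:=\delta(z_B)$, and assume $r_B\le1\wedge(\delta_B/4)$. The constants below do not depend on $\mathfrak B$.

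Fix a nonzero $\psi\in C_c^\infty(B_1(0))$ with $\psi\ge0$. For $\mathcal S\subset\mathfrak B$, set
$$\phi_{\mathcal S}(x):=\varepsilon_1\sum_{B\in\mathcal S}r_B^s\,\psi\Big(\frac{x-z_B}{r_B}\Big),\qquad c_{\mathcal S}:=c_0-\phi_{\mathcal S}H.$$
The supports are disjoint, so $\|c_{\mathcal S}-c_0\|_s\le C\varepsilon_1$. Fix $\varepsilon_1>0$ so small that every $c_{\mathcal S}$ is interior and within $\varepsilon$ of $c_0$.

*Step 2: The gain in the eigenvalue.* Write $\phi=\phi_{\mathcal S}$ and $\lambda=\lambda^{c_{\mathcal S}}$. Let $\eta$ be the multiple of $\eta^{c_{\mathcal S}}$ with $\int\eta\eta^\dagger=1$. Then $\|\eta\|_{C^2}\le C$, and
$$(L^{c_0}+\lambda_0)(\eta-\eta_0)=\tfrac12\phi\operatorname{Tr}(HD^2\eta)-(\lambda-\lambda_0)\eta.\tag{3.10}$$
Integration against $\eta^\dagger$ gives
$$\lambda-\lambda_0=\tfrac12\int_E\phi\operatorname{Tr}(HD^2\eta)\,\eta^\dagger.\tag{3.11}$$
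Hence the right side of (3.10) is bounded by $C\|\phi\|_\infty$.

The operator $L^{c_0}+\lambda_0:W^{2,2}\cap W^{1,2}_0\to L^2$ is Fredholm, with kernel spanned by $\eta_0$. It is therefore bounded below on $\{u:\int u\eta^\dagger=0\}$. So $\|\eta-\eta_0\|_{W^{2,2}}\le C\|\phi\|_\infty$. Replacing $D^2\eta$ by $H$ in (3.11), we obtain
$$\lambda^{c_{\mathcal S}}-\lambda_0\ge\kappa\sum_{B\in\mathcal S}r_B^{s+d}\delta_B-C\max_{B\in\mathfrak B}r_B^{2s}.\tag{3.12}$$

*Step 3: Hitting probabilities.* Let $p_t(x,y)$ be the transition density of the diffusion with generator $L^{c_0}$, killed at $\partial E$. We claim that
$$e^{\lambda_0t}p_t(x_0,y)\le C\eta^\dagger(y),\qquad t>0,\ y\in U.$$
For $t\le1$, this is the boundary Lipschitz estimate for the forward equation, which applies uniformly down to $t=0$ because $x_0\notin\bar U$. At $t=1$, the same estimate holds on all of $E$. It extends to $t\ge1$ by the semigroup property, since $\int\eta^\dagger(x)p_t(x,y)\,dx=e^{-\lambda_0t}\eta^\dagger(y)$. Consequently, the density $e^{\lambda_0t}p_t(x_0,\cdot)\eta_0$ of $X_t$ under $\mathbb P^{c_0}$ is at most $C\delta^2$ on $U$.

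Let $\tau_B$ be the hitting time of $\bar B$, and put $t_B:=r_B^2/(2d\bar\Theta)$. By the maximal inequality, the driftless diffusion started in $\bar B$ stays in $2B$ for time $t_B$ with probability at least $1/2$. Since $\eta_0$ is comparable to $\delta_B$ on $2B$, its Doob transform does so with probability at least $\kappa$. For $T\ge1$, the strong Markov property then gives
$$\mathbb P^{c_0}[\tau_B\le T]\le\frac C{t_B}\int_0^{T+t_B}\mathbb P^{c_0}[X_t\in2B]\,dt\le C_1Tr_B^{d-2}\delta_B^2.\tag{3.13}$$

*Step 4: Choosing the covariance in hindsight.* Suppose the right side of (3.13) is at most $1/2$ for every $B\in\mathfrak B$. Put $R:=\max_{\mathcal S}R_T(\pi;c_{\mathcal S})$, which we may assume finite. Let $\mathcal S_T:=\{B:\tau_B>T\}$ be the random set of missed balls.

On $\{\zeta>T,\ \mathcal S_T=\mathcal S\}$, the path has stayed in an open set on which $c_{\mathcal S}=c_0$. Apply Remark 2.1 to each of the finitely many sets $\mathcal S$, and use $\eta^{c_{\mathcal S}}\ge\kappa\eta_0$. We get
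$$V^\pi_T\ge\kappa e^{-R}\exp\big(T(\lambda^{c_{\mathcal S_T}}-\lambda_0)\big)V^{c_0}_T,\qquad\mathbb P^{c_0}\text{-a.s.}$$
By (2.1), $\mathbb E^{\mathbb P^{c_0}}[V^\pi_T/V^{c_0}_T]\le1$. Each ball belongs to $\mathcal S_T$ with probability at least $1/2$. Jensen's inequality and (3.12) therefore yield
$$R\ge\kappa T\sum_{B\in\mathfrak B}r_B^{s+d}\delta_B-CT\max_{B\in\mathfrak B}r_B^{2s}-C.\tag{3.14}$$

*Step 5: Choosing the balls.* There is $m_0\ge1$ such that, for $m\ge m_0$ and $r\le2^{-m}/8$, the layer $U\cap\{2^{-m}<\delta<2^{1-m}\}$ contains at least $\kappa2^{-m}r^{-d}$ disjoint balls of radius $2r$. In layer $m$ we use the concentric balls of radius $r=r(m)$, where
$$r(m)^{d-2}=\varepsilon_24^m/T,\qquad\varepsilon_2:=1\wedge(8C_1)^{-1}.$$
Then the right side of (3.13) is at most $1/2$. The layer contributes at least $\kappa T4^{-m}r(m)^s$ to the first term of (3.14).

If $d>s+2$, use only the layer $m_0$. For large $T$, the first term in (3.14) is at least $\kappa T^{1-s/(d-2)}$, and the other two are of smaller order.

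If $d=s+2$, use all layers with $m_0\le m\le(\log_2T)/(d+2)$. The radii are admissible for large $T$, because $(2^mr(m))^{d-2}\le T^{-2/(d+2)}$. Each layer contributes at least a fixed positive constant, while
$$Tr(m)^{2s}\le16^m/T\le1.$$
Hence $R\ge\kappa\log T-C$, which completes the proof. ∎

### 3.5. The main results

Proposition 3.1 with $n=0$, together with Proposition 3.2, answers the question of Section 2.2.

**Theorem 3.1.** Let Assumption 2.1 hold, and suppose $\mathcal C_{s,N}$ has an interior element.

(i) The strategy $\hat\pi$, which depends on neither $c$ nor $T$, satisfies
$$\sup_{c\in\mathcal C_{s,N}}R_T(\hat\pi;c)\le C\bar\rho(T)\qquad\text{for all }T\ge0.$$

(ii) If $d\ge s+2$, then $R_T\ge\kappa\underline\rho(T)$ for all large $T$.

In particular, $R_T$ is bounded if and only if $d<s+2$, and $R_T\asymp T^{1-s/(d-2)}$ as $T\to\infty$ if $d>s+2$.

In this theorem the investor knows $N$, and the unfavorable covariance may change with $T$. Neither feature affects the threshold.

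**Theorem 3.2.** Under the assumptions of Theorem 3.1, the following hold.

(i) There is $\pi\in\mathcal V$ such that, for every $c\in\mathcal C_s$, some constant $C_c$ satisfies $R_T(\pi;c)\le C_c\bar\rho(T)$ for all $T\ge0$.

(ii) Let $d\ge s+2$ and $f(T)=o(\underline\rho(T))$. For every $\pi\in\mathcal V$ there is a single $c\in\mathcal C_{s,N}$ with
$$\limsup_{T\to\infty}\big(R_T(\pi;c)-f(T)\big)=\infty.$$

Consequently, a strategy with $\sup_TR_T(\pi;c)<\infty$ for every $c\in\mathcal C_s$ exists if and only if $d<s+2$.

*Proof.* (i) For $n\ge1$, let $\hat V^{(n)}$ be the wealth process of Section 3.3 for the class $\mathcal C_{s,N+n}$. Put capital $2^{-n}$ in account $n$. Keep it in cash until time $n$, and thereafter invest it in proportion to the $n$th strategy. Only finitely many accounts trade on a bounded time interval, so their sum defines some $\pi\in\mathcal V$.

Given $c\in\mathcal C_s$, choose $n$ with $\|c\|_s\le N+n$. For $T\ge n$ we have $V^\pi_T\ge2^{-n}\hat V^{(n)}_T/\hat V^{(n)}_n$, and Proposition 3.1 applies. For $T\le n$ we have $V^\pi_T\ge2^{-n}$, while $V^c_T$ is bounded.

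(ii) Start with an interior $c_0$, $T_0:=1$ and $O_0:=\varnothing$. Suppose that $c_{n-1}$, $T_{n-1}$ and an open set $O_{n-1}\Subset E$ have been chosen. Proposition 3.2 gives $T_n\ge T_{n-1}+1$ and an interior $c_n$ such that
$$c_n=c_{n-1}\text{ on }\bar O_{n-1},\qquad\|c_n-c_{n-1}\|_s\le\frac{2^{-n}}{T_{n-1}},\qquad R_{T_n}(\pi;c_n)>f(T_n)+n.$$
A path with $\zeta>T_n$ stays in a compact subset of $E$ until time $T_n$. We can therefore choose an open set $O_n$, with $O_{n-1}\subset O_n\Subset E$, such that
$$\mathbb Q^{c_n}\Big[X_{[0,T_n]}\subset O_n,\ \ \log\frac{V^{c_n}_{T_n}}{V^\pi_{T_n}}>f(T_n)+n\Big]>0.\tag{3.15}$$

The sequence $c_n$ converges to some $c\in\mathcal C_{s,N}$, and $c=c_n$ on $O_n$. By Remark 2.1, (3.15) also holds with $\mathbb Q^c$ in place of $\mathbb Q^{c_n}$. Moreover, $T_n\|c-c_n\|_s\le1$. Lemmas 3.1(iv) and 3.2(i) then give $V^c_{T_n}\ge\kappa V^{c_n}_{T_n}$, with $\kappa$ independent of $n$. Hence $R_{T_n}(\pi;c)\ge f(T_n)+n-C$. ∎

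**Remark 3.1.** Since $\bar\rho(T)=o(T)$, the strategy in Theorem 3.2(i) has asymptotic growth rate at least $\lambda^c$, in the sense of [2, 14], under every $\mathbb P\in\Pi^c$ for which $X$ is tight in $E$.

For comparison, let $\theta,\Theta$ be constant, let $E$ be convex, and let $\eta^*$ be the Dirichlet eigenfunction of the Pucci operator. By [2, Proposition 3.1], $\eta^*\in C^2(\bar E)$. Itô's formula then bounds the wealth of the min–max strategy $\pi^*_t=e^{\lambda^*t}\nabla\eta^*(X_t)$ by $Ce^{\lambda^*t}$. Its regret is thus at least $(\lambda^c-\lambda^*)T-C$ for $c\in\mathcal C_{s,N}$.

## Appendix A: Proof of Lemma 2.1

The argument uses pathwise quadratic variation in the sense of Föllmer [10]. For a real progressively measurable process $Y$, and with $t_i:=i2^{-n}$, define
$$I_t(Y):=\lim_{n\to\infty}\sum_{t_{i+1}\le t}(Y_{t_{i+1}}-Y_{t_i})(X_{t_{i+1}}-X_{t_i}),$$
$$\dot I_t(Y):=\lim_{m\to\infty}m\big(I_{t+1/m}(Y)-I_t(Y)\big).$$
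Here and below, undefined expressions are set equal to zero. The process $\dot I(Y)$ is progressively measurable for $(\mathcal F_{t+h})$ for every $h>0$. By right-continuity, it is progressively measurable for $(\mathcal F_t)$.

Fix $c\in\mathcal C_s$. Under $\mathbb Q^c$, each stopped process $X_{\cdot\wedge\zeta_l}$ is a continuous martingale with bounded covariance rate. At a fixed time, its dyadic sums of $\Delta X\Delta X'$ approximate its quadratic variation with mean square error $O(2^{-n})$. By the Borel–Cantelli lemma, they converge almost surely, simultaneously for all rational times and all $l$.

The summands are nonnegative definite. Hence, on one event of full probability, the matrix measures with mass $\Delta X\Delta X'$ at $t_i$ converge weakly to $c(X_u)\,du$ on every $[0,t]$ with $t<\zeta$. For $f\in C^1(E)$, we have $\Delta f(X)=\nabla f(X_{t_i})'\Delta X+o(|\Delta X|)$ uniformly on such an interval. It follows that $I_t(f(X))=\int_0^t(c\nabla f)(X_u)\,du$, and so
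$$\dot I_t(f(X))=(c\nabla f)(X_t),\qquad t<\zeta.$$

Let $Y^0$ be the symmetric part of the matrix with columns $\dot I(X^1),\dots,\dot I(X^d)$. Then $Y^0_t=c(X_t)$. If $Y^\gamma$ has been constructed and $|\gamma|<k$, then
$$(Y^0_t)^{-1}\dot I_t(Y^\gamma_{ab})=\nabla\partial^\gamma c_{ab}(X_t),\qquad1\le a,b\le d.$$
This defines the processes of the next order. None of these definitions involves $c$. ∎

## Appendix B: Proof of Lemma 3.4(iv)

By Lemma 3.4(i) and the smoothness of the coefficients of $\mathcal D$, it suffices to bound $[A_S-(c,0)]_\beta$ uniformly. Fix $x,y\in\bar E$, and consider the replacement (3.5) for $Q=(j,z)$. Let $F$ and $\tilde F$ be the values of $A-(c,0)$ before and after it, and put $F_Q:=A_Q-(c,0)$.

If neither point lies in $B_{5r_j}(z)$, then $\tilde F(x)-\tilde F(y)=F(x)-F(y)$. Otherwise we may assume $x\in B_{5r_j}(z)$, and we write
$$
\begin{aligned}
\tilde F(x)-\tilde F(y)={}&(1-\chi_Q(y))\big(F(x)-F(y)\big)+\big(\chi_Q(y)-\chi_Q(x)\big)F(x)\\
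&+(\chi_QF_Q)(x)-(\chi_QF_Q)(y).
\end{aligned}
$$
The cells treated before $Q$ form a nested set, which contains the parent of $Q$ if $j\ge1$. Parts (i) and (ii) of Lemma 3.4 thus give $|F(x)|\le Cr_j^s$. We also have $[\chi_Q]_\beta\le Cr_j^{-\beta}$ and, by (3.4), $[\chi_QF_Q]_\beta\le Cr_j^{s-\beta}$. Therefore
$$|\tilde F(x)-\tilde F(y)|\le|F(x)-F(y)|+Cr_j^{s-\beta}|x-y|^\beta.$$

Since $Z_j$ is $r_j$-separated, the number of balls $B_{5r_j}(z)$, $z\in Z_j$, that contain $x$ or $y$ is bounded in terms of $d$. Summing over all replacements gives
$$[A_S-(c,0)]_\beta\le C+C\sum_{j\ge0}r_j^{s-\beta}\le C.\qquad∎$$
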